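\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}

\newtheorem{thm}{THEOREM}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{PROPOSITION}
\newtheorem{corollary}[thm]{COROLLARY}
\theoremstyle{definition}
\newtheorem{definition}[thm]{DEFINITION}
\newtheorem{example}[thm]{EXAMPLE}
\newtheorem{remark}[thm]{REMARK}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\set}[1]{\left\lbrace#1\right\rbrace}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\co}{co}

\begin{document}
\title{Border Avoidance on Tame Sets: A Nagumo Theorem up to Arbitrarily Small Perturbations and Undecidability of the Exact Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
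\maketitle

\begin{abstract}
We ask when a controlled system can stay forever in a set that is not closed and whose border is singular. The sets are semialgebraic or, more generally, definable in an o-minimal structure. First, for continuous, compact, convex velocity sets of linear growth, we compute the infimum of the velocity perturbations that make such a set viable. It equals the largest defect in Nagumo's tangency condition over the local connected components of the set. In particular, an open definable set that is locally connected along its border is viable under arbitrarily small perturbations if and only if its closure is viable. Second, we show that no effective criterion exists without the perturbation. Exact viability of open semialgebraic sets is undecidable, and in fact $\Pi^0_2$-complete, for one fixed double integrator with a clock. Finally, we extend the formula to switched piecewise deterministic processes with finitely many modes and bounded rates on open definable sets, and to diffusions with controlled drift and smooth, uncontrolled, tangential noise on bounded regular open definable sets.
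\end{abstract}

\noindent\textbf{\textit{MSC:}} 34H05; 34A60; 93E20; 03C64; 14P10; 03D35

\section{Introduction}
A set is \textit{viable} for a controlled system if, from each of its points, some trajectory remains in it for all time. For closed sets, the theorem of Nagumo \cite{Nagumo} and its set-valued form (see \cite{Aubin}) give a complete answer: at each point, some admissible velocity must be tangent to the set. No regularity of the set is needed, and there are second-order versions for diffusions (e.g. \cite{BPQR}, \cite{BardiJensen}). For open sets the trajectory must also avoid the border, and much less is known. Cannarsa, Da Prato and Frankowska \cite{CDF} proved that, for Lipschitz diffusions, a piecewise $C^{2,1}$ domain is invariant if and only if its interior is. Buckdahn, Frankowska and Quincampoix \cite{BFQ} characterized the viability of open sets with $C^{2,1}$ border. Goreac \cite{Goreac}, whose paper is our starting point, treated near-viability of such sets for controlled diffusions and switched processes. He also asked how regular the coefficients must be, and gave a necessary condition. All these arguments differentiate the distance to the smooth pieces of the border.

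Constraints built from polynomial inequalities have cusps, pinches and re-entrant edges, where this method does not apply. For \textit{uncontrolled} polynomial equations, invariance of an arbitrary semialgebraic set is nevertheless decidable, by Liu, Zhan and Zhao \cite{LZZ}, and has complete proof systems (\cite{PlatzerTan}, \cite{PanjaPlatzer}). For \textit{closed} semialgebraic sets and semialgebraic control systems, Nagumo's condition is decidable by quantifier elimination (see \cite{Clark} for practical tests). The remaining case has both a control and a non-closed set. To our knowledge, no general criterion was available there. This paper has three goals.

\medskip
First, we prove a Nagumo theorem for every semialgebraic (or o-minimally definable) set $A$, whether open, closed or neither. Let $F(x)$ be the compact convex set of velocities at $x$. We assume only that $F$ is continuous and has linear growth. Theorem \ref{ThmMain} states that
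\[
\inf\set{\eps\geq 0:\ A\textnormal{ is viable for }\dot x\in F(x)+\eps\bar B}\;=\;\sup_{x\in\bar A}\ \sup_{C}\ \dist\big(F(x),T_C(x)\big).
\]
Here $C$ runs over the local connected components of $A$ at $x$, which we call \textit{branches}, and $T_C(x)$ is the contingent cone. Thus, up to an arbitrarily small perturbation, the only obstruction to border avoidance beyond Nagumo's condition is that $A$ may fall apart locally. For semialgebraic data the right-hand side is computable.

Connectedness takes no account of the direction in which trajectories move, so its sufficiency needs an explanation. A trajectory can be driven into a singular stratum only from the cone of directions opposite to the admissible velocities. Inside this cone, radial motion towards the stratum is admissible. At distance $r$, a perturbation of size $\eps$ gives an angular speed of order $\eps/r$. Since $\int_0 dr/r=\infty$, there is enough time to travel along any path in the cross-section of the branch, and so to leave the cone. We carry this out in arbitrarily thin and curved passages by means of the Yomdin--Gromov parametrization. Some tameness is necessary: the formula fails for the complement of a planar Cantor set (Example \ref{ExCantor}).

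\medskip
Second, we show that the theorem has no effective counterpart at the threshold. For one fixed double integrator with a clock in $\R^{13}$, viability of open semialgebraic sets is $\Pi^0_2$-complete (Theorem \ref{ThmUndec}). The problem stays hard for (unbounded) sets whose closure is viable and whose threshold is $0$. The same construction bears on the question of coefficient regularity in \cite{Goreac}. It is undecidable whether an open half-space is invariant for a continuous semialgebraic vector field that vanishes outside it. Undecidability was recently proved for stability of polynomial vector fields (\cite{Korda}, \cite{SLL}). Those are infinite-time properties, whereas viability of a set is determined on a time interval of length one.

\medskip
Third, we turn to the random systems considered in \cite{Goreac}. For diffusions with controlled drift and smooth uncontrolled volatility, we obtain the threshold for almost sure border avoidance in every bounded regular open definable set (Theorem \ref{ThmDiff}). With controlled volatility we treat only near-viability. It passes from $\bar O$ to $O$ for every open definable $O$, up to arbitrarily small perturbations of both coefficients (Proposition \ref{PropNear}). For switched piecewise deterministic processes with bounded rates, the threshold is that of the worst mode (Corollary \ref{CorSwitch}). Because of the perturbations, these statements do not contain the unperturbed theorems for smooth domains quoted above.

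\medskip
Section \ref{SecPrelim} gives the definitions and the results we use from the literature. Section \ref{SecNagumo} states the Nagumo theorem, with examples, and Section \ref{SecExact} the undecidability theorem. Section \ref{SecRandom} deals with random systems. The proofs are in Section \ref{SecProofs}.

\section{Preliminaries}\label{SecPrelim}
\subsection{Notation, Definitions}
We write $\norm{\cdot}$ for the Euclidean norm, $B(x,r)$ for open balls and $\bar B$ for the closed unit ball. A set $A$ has closure $\bar A$, interior $\mathring A$, border $\partial A$ and distance function $d_A$. For two sets, $\dist(A,A')=\inf\set{\norm{a-a'}:a\in A,\ a'\in A'}$. For $x\in\bar A$, the \textit{contingent cone} $T_A(x)=T_{\bar A}(x)$ consists of the limits of $(x_n-x)/h_n$ with $x_n\in A$ and $h_n\downarrow0$. An open set is \textit{regular} if it is the interior of its closure.

Throughout, $F$ assigns to each $x\in\R^N$ a nonempty compact convex set $F(x)\subset\R^N$. It is continuous for the Hausdorff distance, and $F(x)\subset c(1+\norm{x})\bar B$ for some $c$. The main example is $F(x)=\co b(x,U)$, where $U$ is a compact metric space and $b$ is continuous with linear growth.

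\begin{definition}
Let $\eps\geq0$. An \textit{$\eps$-trajectory} is a locally absolutely continuous curve with $\dot x(t)\in F(x(t))+\eps\bar B$ almost everywhere. A set $A$ is \textit{viable with tolerance $\eps$} if from every point of $A$ starts an $\eps$-trajectory with $x(t)\in A$ for \textit{every} $t\geq0$. It is \textit{viable} if this holds with $\eps=0$.
\end{definition}

The perturbation is chosen by the controller. For open sets, the convexification in $F=\co b(\cdot,U)$ does not affect the infimum of the tolerances (Lemma \ref{LemStep}).

\begin{definition}
A \textit{branch} of $A$ at $x\in\bar A$ is a connected component $C$ of $A\cap V$ with $x\in\bar C$, where $V$ is any open neighborhood of $x$. The \textit{tangency defect} of a nonempty set $A$ is
\[
\mu(A,F):=\sup\set{\dist\big(F(x),T_C(x)\big):\ x\in\bar A,\ C\textnormal{ a branch of }A\textnormal{ at }x}\in[0,\infty].
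\]
An open set $O$ is \textit{locally connected along its border} if every $x\in\partial O$ has arbitrarily small open neighborhoods $V$ for which $O\cap V$ is connected.
\end{definition}

\subsection{Some Tools}
We fix an o-minimal structure on the real field, and \textit{definable} refers to this structure. The reader may read ``semialgebraic'' throughout. Bounded subanalytic sets, and sets defined by polynomials and exponentials, are also covered. We use the following standard facts (\cite{vdD}, \cite{vdDM}).
\begin{itemize}
\item A definable set is a finite disjoint union of $C^2$ cells, and so has finitely many connected components. After a permutation of the coordinates, a cell of dimension $k$ is the graph of a definable $C^2$ map on an open subset of $\R^k$.
\item A definable map on an open set is $C^2$ outside a relatively closed definable set of smaller dimension.
\item For nonempty definable $Z$, one has $\dim(\bar Z\setminus Z)<\dim Z$.
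\item If all nonempty fibers of a definable map on $Z$ have dimension $d$, then $\dim Z$ equals $d$ plus the dimension of the image.
\item Every definable family of nonempty sets has a definable selection (\textit{definable choice}).
\end{itemize}

We also need the first-order case of the Yomdin--Gromov theorem, in the form for o-minimal families due to Pila and Wilkie \cite[Section 5]{PilaWilkie} (see also \cite{BvdD}). In the statement below we have added dummy variables and extended the maps to the closed cube by continuity.

\begin{proposition}\label{PropYG}
Let $(Z_s)_{s\in\mathcal S}$ be a definable family of nonempty subsets of $[-1,1]^m$, $m\geq1$, and let $Q=[0,1]^m$. There are $L>0$ and definable maps $g_1,\dots,g_n:\mathcal S\times Q\to\R^m$, each $L$-Lipschitz in its second argument, such that $Z_s=\bigcup_i g_i(s,\mathring Q)$ for all $s\in\mathcal S$.
\end{proposition}

A \textit{two-counter machine} has states $0,1,\dots,m$, where $0$ is the halting state, and counters $n_1,n_2\in\set{0,1,2,\dots}$. It has one instruction for each triple $(j,z_1,z_2)\in\set{1,\dots,m}\times\set{0,1}^2$. This instruction is applied in state $j$ when $z_i=\min\set{n_i,1}$. It gives the next state and adds $a_i\in\set{-1,0,1}$ to $n_i$, with $a_i\geq0$ if $z_i=0$. The machine is \textit{mortal} if it halts from every configuration $(j,n_1,n_2)$. Recall that $\Pi^0_2$ is the class of properties of the form ``for all $i$ there is $j$ such that $R(i,j)$'', with $R$ decidable.

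\begin{proposition}\label{PropMortal}
Mortality of two-counter machines is undecidable \cite{BBKPT}. More precisely, it is $\Pi^0_2$-complete (\cite{KurtzSimon}, \cite{BenAmram}).
\end{proposition}

\section{A Necessary and Sufficient Condition on Tame Sets}\label{SecNagumo}
\subsection{Specific Examples}
Tangency to the closure is not enough, even when a tolerance is allowed.

\begin{example}\label{ExBowtie}
Let $O=\set{\abs{x_2}<\abs{x_1}}\subset\R^2$ and $F\equiv\set{1}\times[-1,1]$. The closure is viable. With a tolerance $\eps<1$, the coordinate $x_1$ increases at speed at least $1-\eps$, so every trajectory from the left half leaves $O$. At the origin, the left branch has a contingent cone at distance $1$ from $F$, and $\mu(O,F)=1$.
\end{example}

If the two halves are joined in a third dimension, the defect disappears, but exact viability may still fail.

\begin{example}\label{ExCone}
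Let $O=\set{x_2^2<x_1^2+x_3^2}\subset\R^3$ and $F\equiv\set{1}\times[-1,1]\times\set{0}$. In each plane $x_3=c$, the closure lies between two $1$-Lipschitz graphs, so it is viable. The set $O$ is locally connected along its border, hence $\mu(O,F)=0$. However, $O$ is not viable, because its section by $x_3=0$ is the set of Example \ref{ExBowtie}.
\end{example}

\subsection{The Tangency Condition on Branches}
\begin{thm}\label{ThmMain}
Every nonempty definable set $A\subset\R^N$ is viable with every tolerance $\eps>\mu(A,F)$, and with no tolerance $\eps<\mu(A,F)$. In particular, $A$ is viable with every positive tolerance if and only if
\begin{equation}\label{Tangency}
F(x)\cap T_C(x)\neq\emptyset\quad\textnormal{for every }x\in\bar A\textnormal{ and every branch }C\textnormal{ of }A\textnormal{ at }x.
\end{equation}
\end{thm}

The proof, in Section \ref{SecProofMain}, is a downward induction on the dimension of the set of points near which trajectories might be trapped. Consider a generic point of a stratum $S$ of that set. If some admissible velocity is tangent to $S$, nearby points of $A$ can move almost parallel to $S$. Otherwise, $S$ can be reached only from a closed pointed cone of normal directions. Condition \eqref{Tangency} shows that every branch extends outside this cone, and we steer the trajectory there before it reaches $S$.

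\begin{corollary}\label{CorMain}
\begin{itemize}
\item[i.] Let $O$ be open, definable and locally connected along its border. Then $O$ is viable with every positive tolerance if and only if $\bar O$ is viable.
\item[ii.] If $A\neq\emptyset$ and the graph of $F$ are semialgebraic and given with rational coefficients, then $\mu(A,F)$ is algebraic or infinite, and it can be computed.
\end{itemize}
\end{corollary}

\subsection{A Counterexample without Tameness}
\begin{example}\label{ExCantor}
Let $F\equiv\set{(1,0)}$ and $O=\R^2\setminus\mathcal C$, where
\[
\mathcal C=\Big\{\sum_{k\geq1}s_k\big(4^{-k},(3/4)^k\big):\ s_k\in\set{-1,1}\Big\}.
\]
The first coordinate determines the signs $s_k$, so $\mathcal C$ is a Cantor set. It has empty interior and separates no disc. Hence $\mu(O,F)=0$.

A $\frac12$-trajectory from $(-1,0)$ traces the graph of a $1$-Lipschitz function $\phi$ with $\abs{\phi(0)}\leq1$. Let $(x_k,y_k)$ be the $k$-th partial sum of the series and $\Delta_k=y_k-\phi(x_k)$. Choose $s_k$ of sign opposite to $\Delta_{k-1}$. Then $\Delta_k-\Delta_{k-1}$ has the sign of $s_k$, and its modulus is within $4^{-k}$ of $(3/4)^k$. By induction, $\abs{\Delta_k}\leq(3/4)^k+4^{-k}$ for $k\geq1$. So the graph meets $\mathcal C$, and $O$ is not viable with tolerance $\frac12$.
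\end{example}

\section{Exact Border Avoidance Is Undecidable}\label{SecExact}
Theorem \ref{ThmMain} leaves open the single value $\eps=\mu(A,F)$. One might hope to settle it by higher-order tangency conditions, as is done for uncontrolled polynomial equations in \cite{LZZ}. This is impossible even for the system
\begin{equation}\label{DI}
\dot\theta=-1,\qquad\dot q=v,\qquad\dot v=u,\qquad\norm{u}\leq1,\qquad(\theta,q,v)\in\R\times\R^6\times\R^6.
\end{equation}
In the next statement, semialgebraic objects are given by formulas with rational coefficients.

\begin{thm}\label{ThmUndec}
\begin{itemize}
\item[i.] Deciding whether an open semialgebraic set $O\subset\R^{13}$ is viable for \eqref{DI} is $\Pi^0_2$-complete. The problem remains $\Pi^0_2$-hard for regular open sets that are locally connected along their border and have a viable closure.
\item[ii.] Let $H=\set{(\theta,q)\in\R\times\R^6:\theta>0}$. Consider continuous, compactly supported, semialgebraic vector fields that vanish outside $H$ and are locally Lipschitz in $H$. Deciding whether all solutions starting in $H$ stay in $H$ is $\Pi^0_2$-hard.
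\end{itemize}
\end{thm}

\begin{remark}
The hard instances in i. are viable with every positive tolerance, by Corollary \ref{CorMain}. By $\Pi^0_2$-hardness, neither the viable open semialgebraic sets nor the non-viable ones are recursively enumerable. So no class of finite, algorithmically checkable certificates (semialgebraic barrier functions, for instance) characterizes exact border avoidance or its failure.
\end{remark}

The proof compresses an infinite computation into a finite time. The set $O$ is a thin tube that forces the velocity to follow a flow simulating a counter machine. The tube is pinched at one point, and a computation that never halts leads to that point.

\section{Applications to Diffusions and Switched Processes}\label{SecRandom}
\subsection{Controlled Diffusions}
Let $W$ be a $d$-dimensional Brownian motion on a filtered probability space satisfying the usual conditions. Let $b$ and $\sigma$ be bounded and uniformly continuous on $\R^N\times U$, with $U$ a compact metric space. Consider
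\begin{equation}\label{SDE}
dX_t=\big(b(X_t,u_t)+h_t\big)dt+\big(\sigma(X_t,u_t)+h'_t\big)dW_t.
\end{equation}
A \textit{solution} consists of progressively measurable processes $u,h,h'$ and a continuous adapted process $X$ satisfying \eqref{SDE}. Uniqueness is not assumed. An open set $O$ is \textit{almost surely viable with drift tolerance $\eps$} if from each of its points starts a solution with $\norm{h}\leq\eps$, $h'=0$ and $\mathbb P(X_t\in O\textnormal{ for all }t\geq0)=1$. A unit vector $\nu$ is a \textit{proximal normal} to $\bar O$ at $x\in\partial O$ if $B(x+r\nu,r)$ misses $\bar O$ for some $r>0$.

\begin{thm}\label{ThmDiff}
Let $O\neq\emptyset$ be a bounded, regular open, definable set. Assume that $\sigma$ does not depend on the control, and that its columns $\sigma_j$ are smooth with bounded derivatives of all orders. Put $\tilde b=b-\frac12\sum_jD\sigma_j\,\sigma_j$ and $\tilde F(x)=\co\tilde b(x,U)$.
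\begin{itemize}
\item[i.] If $\sigma^*(x)\nu\neq0$ for some proximal normal $\nu$ to $\bar O$ at some $x$, then $O$ is not almost surely viable with any drift tolerance.
\item[ii.] Otherwise, $O$ is almost surely viable with every drift tolerance $\eps>\mu(O,\tilde F)$, and with no drift tolerance $\eps<\mu(O,\tilde F)$.
\end{itemize}
\end{thm}

The near-viability of \cite{Goreac} allows brief excursions, and for this notion the branches play no role. Call $A$ \textit{near-viable with tolerance $\eps$} if, for every $x\in A$, the infimum of $\mathbb E\int_0^\infty e^{-t}\mathbf 1_{\set{X_t\notin A}}dt$ over the solutions from $x$ with $\norm{h},\norm{h'}\leq\eps$ is zero. Here $\sigma$ may depend on the control.

\begin{proposition}\label{PropNear}
Let $O$ be open and definable. If $\bar O$ is near-viable with tolerance $\eps\geq0$, then $O$ is near-viable with every tolerance greater than $\eps$.
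\end{proposition}

\begin{remark}
The increase in tolerance is needed even for polyhedra and constant coefficients. Take the classical two-brick set $K=\set{x_1\geq0,\,x_3\geq0}\cup\set{x_2\geq0,\,x_3\leq0}$, with $\sigma=0$ and $b=(-u,u-1,0)$, $u\in[0,1]$. Each brick is invariant under a constant control. The section of $\mathring K$ by $x_3=0$ is the open quadrant $\set{x_1,x_2>0}$, and $x_1+x_2$ decreases at unit speed. Thus $\mathring K$ is not near-viable with tolerance $0$.
\end{remark}

\subsection{Switched Piecewise Deterministic Processes}
Let the mode $\Gamma$ take values in a finite set $E$ and jump with a bounded Borel intensity, which may depend on the state and the control (\cite{Davis}, \cite[Section 5]{Goreac}). The component $X$ is continuous and solves $\dot X=b(\Gamma,X,u)+h$ between jumps, with $b$ bounded and continuous. At time $0$ and after each jump, the controller selects $u(\cdot)$, $h(\cdot)$ and a corresponding path, as Borel functions of the current state. Almost sure viability with drift tolerance $\eps$ is defined as before, for all initial modes. Put $F_\gamma(x)=\co b(\gamma,x,U)$.

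\begin{corollary}\label{CorSwitch}
Let $O\neq\emptyset$ be open and definable, and let $\mu=\max_{\gamma\in E}\mu(O,F_\gamma)$. Then $E\times O$ is almost surely viable with every drift tolerance $\eps>\mu$, and with no drift tolerance $\eps<\mu$.
\end{corollary}

For example, take a gene network with mass-action kinetics on a bounded semialgebraic region, with a semialgebraic control set and rational data. Corollaries \ref{CorMain} and \ref{CorSwitch} then compute the infimal strength of an additional input that keeps the concentrations off the border of the region.

\section{Proofs of the Results}\label{SecProofs}
\subsection{Slow Variation of Definable Maps}
Let $Y\subset\R^k$ be open and definable (a point if $k=0$). A property holds for \textit{generic} $y_0\in Y$ if it holds outside a definable set of dimension less than $k$; for $k=0$ this set is empty. A \textit{collar} of $y_0$ is a set $Y'\times(0,r')\subset Y\times(0,1)$, where $Y'$ is an open ball centered at $y_0$.

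The first lemma is standard. The second is a uniform version of it, in the spirit of the proof of Verdier's condition in \cite{Loi} and of the Lipschitz conic structure of \cite{Valette}.

\begin{lem}\label{LemCollar}
\begin{itemize}
\item[i.] If $D\subset Y\times(0,1)$ is definable, a generic $y_0$ has a collar that is contained in $D$ or disjoint from $D$.
\item[ii.] Let $\phi:Y\times(0,1)\to\R^m$ be bounded and definable. For generic $y_0$, the map $\phi$ is $C^2$ on a collar. Moreover, as $(y,r)\to(y_0,0)$, the maps $\phi$, $D_y\phi$ and $D_y^2\phi$ have finite limits, and $r\partial_r\phi\to0$.
\end{itemize}
\end{lem}

\begin{proof}
i. The border $D'$ of $D$ relative to $Y\times(0,1)$ has dimension at most $k$. So $\overline{D'}$ meets $\set{r=0}$ in a set of dimension less than $k$. A generic $y_0$ therefore has a collar that misses $D'$, and collars are connected.

ii. Let $\psi$ be any definable real function on $Y\times(0,1)$. By i., it is $C^2$ on a collar of a generic $y_0$. Its cluster values at $(y_0,0)$ then form an interval of $[-\infty,\infty]$. The closure of the graph of $\psi/\sqrt{1+\psi^2}$ meets $\set{r=0}$ in a set of dimension at most $k$. So this interval is generically a single point.

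Apply this to the components of $\phi$, $D_y\phi$, $D_y^2\phi$ and $r\partial_r\phi$, taken to be $0$ where they are undefined. Suppose that $\psi$ has generically finite limits, while $\partial_{y_i}\psi$ has the limit $+\infty$ (or $-\infty$) on a set of dimension $k$. This set contains a compact segment in the direction $y_i$ along which $\psi$ is bounded for small $r$. The divergence of $\partial_{y_i}\psi$ is uniform on the segment, which contradicts the mean value theorem. So the limits of $D_y\phi$, and then those of $D^2_y\phi$, are generically finite. Finally, a nonzero limit of $r\partial_r\phi$ would make $\phi(y_0,\cdot)$ unbounded.
\end{proof}

\begin{lem}\label{LemSlow}
Let $Q=[0,1]^d$. Let $g:Y\times(0,1)\times Q\to\R^m$ be bounded, definable and $L$-Lipschitz in $\xi\in Q$. For generic $y_0$, the following hold.
\begin{itemize}
\item[i.] As $(y,r)\to(y_0,0)$, the maps $g(y,r,\cdot)$ converge uniformly on $Q$.
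\item[ii.] For every $\eta>0$, there is a collar of $y_0$ on which, for all $\xi,\xi'\in Q$,
\begin{equation}\label{Slow}
\norm{g(y,r,\xi)-g(y',r',\xi')}\leq\frac{\eta}{\min\set{r,r'}}\norm{(y,r)-(y',r')}+L\norm{\xi-\xi'}.
\end{equation}
\end{itemize}
\end{lem}

\begin{proof}
For $(y,r)\in Y\times[0,1)$, let $\mathrm{osc}(y,r,\xi)$ be the oscillation of $g(\cdot,\cdot,\xi)$ at $(y,r)$. This function is definable and $2L$-Lipschitz in $\xi$. For fixed $\xi$, the set $\set{\mathrm{osc}>0,\,r>0}$ has dimension at most $k$. By Lemma \ref{LemCollar}, the set $\set{\mathrm{osc}>0,\,r=0}$ has dimension less than $k$. When $\xi$ varies, these two sets therefore have dimension at most $k+d$ and less than $k+d$. Their nonempty fibers over $(y,r)$ are open in $Q$, hence of dimension $d$. So their projections to the variables $(y,r)$ have dimension at most $k$ and less than $k$, respectively.

It follows that, for generic $y_0$, the map $g$ is continuous on the product of a collar with $Q$, and each $g(\cdot,\cdot,\xi)$ has a limit at $(y_0,0)$. Equicontinuity in $\xi$ gives i.

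Let $\mathcal R$ be an open dense definable subset of $Y\times(0,1)\times\mathring Q$ on which $g$ is $C^1$. Its projection contains a collar of a generic $y_0$. On this projection, put
\[
\Phi(y,r)=\sup\set{\min\set{1,\ r\norm{D_{y,r}g(y,r,\xi)}}:\ (y,r,\xi)\in\mathcal R}.
\]
Choose definably a point $\xi(y,r)$ at which at least half of this supremum is attained, and put $\xi(y,r)=0$ off the projection. Let $\gamma(y,r)=g(y,r,\xi(y,r))$. Apply Lemma \ref{LemCollar} to the bounded maps $\xi$ and $\gamma$. By the chain rule, for generic $y_0$,
\[
\tfrac12\Phi(y,r)\leq r\norm{D\gamma(y,r)}+Lr\norm{D\xi(y,r)}\longrightarrow0\quad\textnormal{as }(y,r)\to(y_0,0).
\]
Hence $\norm{D_{y,r}g}\leq\eta/r$ at all points of $\mathcal R$ above a small collar.

For a dense set of $\xi$, the section of $\mathcal R$ at $\xi$ is dense in the collar. Its complement is then definable of dimension at most $k$, and it meets a generic segment in finitely many points. Integrate along such segments and use continuity. This gives \eqref{Slow} for these $\xi$, with $\xi'=\xi$. The Lipschitz property in $\xi$ gives the general case.
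\end{proof}

\subsection{Proofs for Section \ref{SecNagumo}}\label{SecProofMain}
The lower bound in Theorem \ref{ThmMain} follows from the next lemma, which holds for any set.

\begin{lem}\label{LemNec}
Let $C$ be a branch of $A$ at $x$, and let $x_n\in C$ tend to $x$. Suppose that, for some $\tau>0$, each $x_n$ starts an $\eps$-trajectory $x_n(\cdot)$ that stays in $A$ on $[0,\tau]$. Then $\dist(F(x),T_C(x))\leq\eps$.
\end{lem}

\begin{proof}
The set $C$ is a component of some $A\cap V$. Take $h_n\downarrow0$ with $\norm{x_n-x}=o(h_n)$. Speeds are bounded near $x$. So for large $n$ the curve $x_n([0,h_n])$ lies in $A\cap V$, hence in $C$. The bounded sequence $(x_n(h_n)-x)/h_n$ has a limit point in $T_C(x)$. By continuity and convexity of $F$, this point belongs to $F(x)+\eps\bar B$.
\end{proof}

Call $p\in\R^N$ \textit{good} if, for every $\eps>0$, there are $\tau>0$ and a neighborhood $V$ of $p$ such that each point of $A\cap V$ starts an $\eps$-trajectory staying in $A$ on $[0,\tau]$. Points outside $\bar A$ are good.

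\begin{lem}\label{LemCont}
Let $V$ be an open set of good points, $x\in A\cap V$ and $\eps>0$. There is an $\eps$-trajectory from $x$ that stays in $A\cap V$ on an interval $[0,T)$, where either $T=\infty$, or $x(T-)$ exists and belongs to $\partial V$.
\end{lem}

\begin{proof}
Exhaust $V$ by compact sets $V_n\subset\mathring V_{n+1}$. By compactness, there is $\tau_n>0$ such that every point of $A\cap V_n$ can be kept in $A$ on $[0,\tau_n]$. From the current point, follow such a trajectory for the time $\tau_n$, where $n$ is the least index with that point in $V_n$. Repeat, and stop if $\partial V$ is reached.

Suppose that $\partial V$ is never reached and that the durations have a finite sum $T$. By linear growth, $x(T-)$ exists. If it belonged to $V$, the indices used would be bounded, and the sum would be infinite.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmMain}]
It remains to prove the upper bound, when $\mu(A,F)<\infty$. Replacing $F$ by $F+\mu(A,F)\bar B$, we may assume \eqref{Tangency}. By Lemma \ref{LemCont} with $V=\R^N$, it suffices to show that every point is good.

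\medskip\noindent\underline{Step 1} (The induction).
Suppose that all points outside a closed definable set $Z$ of dimension at most $k$ are good. This holds for $k=N$. Decompose $Z$ into $C^2$ cells, and let $S$ be a cell of dimension $k$. We shall prove that generic points of $S$ are good. The remaining points of $Z$ then lie in a closed definable set of dimension less than $k$, and downward induction ends the proof.

The closures of the other cells meet $S$ in dimension less than $k$. So near a generic point of $S$, all points outside $S$ are good. Near a generic point, $S$ is also either contained in $A$ or disjoint from $A$.

Write $S$ as a graph $z=\varphi(y)$, with $y\in Y\subset\R^k$, $z\in\R^m$ and $m=N-k$. Apply the definable diffeomorphism $(y,z)\mapsto(y,z-\varphi(y))$ of $Y\times\R^m$, and transport $F$ by its differential. This preserves branches, condition \eqref{Tangency} and good points, and the rest of the argument is local. So we may assume that $S=Y\times\set0$. We write $\pi(y,z)=z$.

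\medskip\noindent\underline{Step 2} (Charts of the cross-sections).
If $m\geq1$, put
\[
A_{y,r}=\set{\omega\in\R^m:\ \norm\omega=1,\ (y,r\omega)\in A},\qquad(y,r)\in Y\times(0,1).
\]
Proposition \ref{PropYG} gives charts $g_1,\dots,g_n$ with $A_{y,r}=\bigcup_ig_i(y,r,\mathring Q)$ whenever $A_{y,r}\neq\emptyset$. We put $g_i=0$ for the other $(y,r)$. Say that $i$ and $j$ are \textit{adjacent at $(y,r)$} if
\[
g_i(y,r,\xi')=g_j(y,r,\xi'')\in A_{y,r}\quad\textnormal{for some }\xi',\xi''\in Q.
\]
In this case choose $\xi'$ and $\xi''$ definably in $(y,r)$. With $o$ the center of $Q$, define the \textit{bridge}
\[
g_{ij}(y,r,s)=\begin{cases}g_i\big(y,r,o+2s(\xi'-o)\big),&0\leq s\leq\frac12,\\[2pt] g_j\big(y,r,o+(2-2s)(\xi''-o)\big),&\frac12\leq s\leq1.\end{cases}
\]
It takes values in $A_{y,r}$, because the arguments lie in $\mathring Q$ for $s\neq\frac12$. It is $L'$-Lipschitz in $s$, with $L'=L\sqrt m$. Where $i$ and $j$ are not adjacent, put $g_{ij}=0$.

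Now fix $p=(y_0,0)\in\bar A$ with $y_0$ generic. We may assume that Lemma \ref{LemSlow} applies to all the charts and bridges. By Lemma \ref{LemCollar}, there is a collar $Y'\times(0,r')$ on which the adjacency relation is constant, and on which $A_{y,r}$ is either always empty or never empty. We take it so small that the charts are continuous above it. If $A_{y,r}$ is always empty, or if $m=0$, then $A$ coincides with $S$ near $p$. In that case \eqref{Tangency} puts us in Step 3, and no chart is needed.

Fix $\eps>0$, and put $G=\pi F(p)$.

\medskip\noindent\underline{Step 3} (The case $0\in G$).
Take $(v,0)\in F(p)$. From a point $(y,0)\in A$, follow $t\mapsto(y+tv,0)$. Any other point of $A$ near $p$ has the form $(y,rg_i(y,r,\xi))$ with $\xi\in\mathring Q$. From it, follow
\[
t\longmapsto\big(y+tv,\ r\,g_i(y+tv,r,\xi)\big).
\]
By \eqref{Slow}, the velocity is within $\eta\norm v$ of $(v,0)$. Choose $\eta$ with $\eta\norm v\leq\eps/2$. Then choose a neighborhood of $p$ on which \eqref{Slow} holds and $F$ is within $\eps/2$ of $F(p)$. Curves that start close enough to $p$ stay in this neighborhood, and in $A$, for a fixed positive time. So $p$ is good.

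\medskip\noindent\underline{Step 4} (The cone from which $S$ can be reached).
From now on, $0\notin G$. Choose $\delta\in(0,\eps/3]$ such that $G_\delta:=G+\delta\bar B$ does not contain $0$. Put
\[
\lambda_0=d_{G_\delta}(0)>0,\qquad M=\delta+\max_{f\in F(p)}\norm f,\qquad P=\set{-tw:\ t\geq0,\ w\in G_\delta}.
\]
The cone $P$ is closed. Some linear form is positive on the convex set $G_\delta$, so $P\cap G=\emptyset$.

Let $V=B(p,2\rho)$ be so small that $F$ is within $\delta/2$ of $F(p)$ on $V$, and that all points of $V\setminus S$ are good. Let $x\in A\cap B(p,\rho)$, $x\notin S$. Apply Lemma \ref{LemCont} in $V\setminus S$ with tolerance $\delta/2$. The resulting trajectory has speed at most $M$, and $\pi\dot x\in G_\delta$. With $\tau=\rho/(2M)$, we obtain the following alternative.
\begin{itemize}
\item[(a)] Either the trajectory stays in $A$ on $[0,\tau]$;
\item[(b)] or it converges to a point of $S$ at a time $T$ with $0\in\pi x+TG_\delta$. In this case $\pi x\in P$ and $T\leq\norm{\pi x}/\lambda_0$.
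\end{itemize}
It is therefore enough to prove the following claim.
\begin{quote}
$(*)$ Every point of $A$ close enough to $p$ either satisfies (a), or can be joined by an $\eps$-trajectory in $A$ to a point $x'\in A\cap B(p,\rho)$ with $\pi x'\notin P$.
\end{quote}

We record a consequence of Lemma \ref{LemSlow} i. For $I\subset\set{1,\dots,n}$, let
\[
C_I=\set{(y,rg_i(y,r,\xi)):\ (y,r)\in Y'\times(0,r'),\ i\in I,\ \xi\in\mathring Q}.
\]
Suppose that $(v,w)\in T_{C_I}(p)$ with $w\neq0$. Then $g_j(y_l,r_l,\xi_l)\to w/\norm w$ for some $j\in I$, some $(y_l,r_l)\to(y_0,0)$ and some $\xi_l\in\mathring Q$. Take $\xi^*=\xi_l$ with $l$ large and use the uniform convergence. For every $\eta>0$, this gives $j\in I$, $\xi^*\in\mathring Q$ and a collar on which
\begin{equation}\label{Target}
\norm{g_j(y,r,\xi^*)-w/\norm w}\leq\eta.
\end{equation}
If $w\in G$ and $\eta$ is small, then $g_j(y,r,\xi^*)\notin P$ on that collar.

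\medskip\noindent\underline{Step 5} (Proof of $(*)$ when $S\subset A$ near $p$).
By the alternative in Step 4, a point $x\notin S$ either satisfies (a) or can be led to a point of $S$ within distance $(1+M/\lambda_0)\norm{x-p}$ of $p$. So we may start from a point $(y,0)$ close to $p$.

By \eqref{Tangency}, there is $f=(v,w)\in F(p)\cap T_A(p)$. Since $w\in G$, we have $w\neq0$, so $f\in T_{C_I}(p)$ for $I=\set{1,\dots,n}$. Take $j$ and $\xi^*$ as in \eqref{Target}, and follow
\[
t\longmapsto\big(y+tv,\ t\norm w\,g_j(y+tv,t\norm w,\xi^*)\big)
\]
for a short time. This curve lies in $A$. By \eqref{Slow} and \eqref{Target}, its velocity is within $2\eta\norm f$ of $f$. For small $\eta$ it is an $\eps$-trajectory, and its second component lies outside $P$ for $t>0$.

\medskip\noindent\underline{Step 6} (Proof of $(*)$ when $S\cap A=\emptyset$ near $p$).

\smallskip\noindent\underline{Step 6.1} (Targets).
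Let $I$ range over the connected components of the adjacency graph. After shrinking $Y'$, the sets $C_I$ cover $A\cap(Y'\times B(0,r'))$. They are disjoint, by the definition of adjacency. They are also relatively closed. Indeed, suppose that $(y,r\omega)\in C_J$ is a limit of points of $C_I$. By continuity of the charts, $\omega=g_i(y,r,\xi)$ for some $i\in I$ and $\xi\in Q$. So $i$ is adjacent to an element of $J$, and $I=J$.

Thus $C_I$ is a finite union of components of $A\cap(Y'\times B(0,r'))$. Since $p\in\bar C_I$, one of these components is a branch at $p$. By \eqref{Tangency}, $F(p)$ meets $T_{C_I}(p)$. By \eqref{Target}, there are $j\in I$ and $\xi^*\in\mathring Q$ such that
\begin{equation}\label{Exit}
g_j(y,r,\xi^*)\notin P\quad\textnormal{on a collar of }y_0.
\end{equation}
Choose $\eta>0$ with $\eta M\leq\frac12$ and $2\eta(M+L')\leq\delta$. Fix a collar on which \eqref{Exit} holds for every $I$, and on which \eqref{Slow} holds with this $\eta$ for all charts and bridges.

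\smallskip\noindent\underline{Step 6.2} (A path in the cross-section).
Let $x=(y_1,r_1g_i(y_1,r_1,\xi))$, with $\xi\in\mathring Q$ and $i\in I$. We define a path $s\mapsto\Theta(y,r,s)\in A_{y,r}$ from pieces of parameter length one:
\begin{itemize}
\item the image under $g_i(y,r,\cdot)$ of the segment from $\xi$ to $o$;
\item the bridges along a simple path from $i$ to $j$ in the adjacency graph;
\item the image under $g_j(y,r,\cdot)$ of the segment from $o$ to $\xi^*$.
\end{itemize}
Afterwards $\Theta$ is constant in $s$. On the collar, $\Theta$ satisfies \eqref{Slow}, with $s$ and $L'$ in place of $\xi$ and $L$. Moreover, $\Theta(y,r,s)\notin P$ for $s\geq n+1$.

\smallskip\noindent\underline{Step 6.3} (Following the path).
We move the parameters $(y,r,s)$, starting from $(y_1,r_1,s_1)$ with $s_1=0$. The state is $(y,r\Theta(y,r,s))\in A$. At the beginning of stage $a$, let $\omega_a=\Theta(y_a,r_a,s_a)$. If $\omega_a\notin P$, we stop. Otherwise, by the definition of $P$, there is a vector $(v,-\lambda\omega_a)\in F(p)+\delta\bar B$ with $\lambda\geq\lambda_0$. Note that $\norm{(v,\lambda)}\leq M$. During the time $\eta r_a$, we set
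\[
\dot y=v,\qquad\dot r=-\lambda,\qquad\dot s=\eta/r_a.
\]
Then $r_a/2\leq r\leq r_a$, and \eqref{Slow} gives
\[
r\,\Big\lVert\frac{d\Theta}{dt}\Big\rVert\leq\eta(M+L'),\qquad\norm{\Theta-\omega_a}\leq2\eta^2(M+L').
\]
Consequently,
\[
\Big\lVert\frac{d}{dt}(r\Theta)+\lambda\omega_a\Big\rVert\leq2M\eta^2(M+L')+\eta(M+L')\leq\delta.
\]
While the state is in $V$, its velocity is therefore within $\delta+\delta+\delta/2\leq\eps$ of the value of $F$ at that state.

Each stage increases $s$ by $\eta^2$. So we stop after at most $\lceil(n+1)/\eta^2\rceil$ stages, and $r$ is then still positive. Since $\dot r\leq-\lambda_0$, the total time is at most $r_1/\lambda_0$, and $y$ moves by at most $Mr_1/\lambda_0$. If $x$ is close enough to $p$, the parameters thus stay in the collar and the state stays in $B(p,\rho)$. This proves $(*)$, and $p$ is good.
\end{proof}

\begin{proof}[Proof of Corollary \ref{CorMain}]
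i. Every branch of $O$ at $x$ contains $O\cap V$ for some neighborhood $V$ of $x$. Its contingent cone is therefore $T_{\bar O}(x)$. So \eqref{Tangency} is the classical necessary and sufficient condition for the viability of $\bar O$ (\cite[Chapter 3]{Aubin}).

ii. The set $A\cap B(x,r)$ has finitely many components. Hence every branch at $x$ contains a branch relative to a ball $B(x,r)$, and balls suffice in the definition of $\mu$. By Hardt's triviality theorem, the relation ``$a$ and $a'$ lie in the same component of $A\cap B(x,r)$'' is semialgebraic in $(x,r,a,a')$ over the real algebraic numbers. It can be computed. Indeed, a trivialization can be found by enumeration, since being one is a first-order property, and the components of a single fiber are computable (see \cite{BPR}). Thus $\mu(A,F)$ has a computable first-order definition, and quantifier elimination concludes.
\end{proof}

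\subsection{Proofs for Section \ref{SecExact}}
We first simulate a two-counter machine by a flow in $\R^6$. The use of two registers that relax towards their targets in alternate phases goes back to Branicky \cite{Branicky} (see also \cite{GCB}). We need, in addition, to control the orbits that encode no computation.

Number the instructions $\iota=1,\dots,4m$, and let
\[
\Sigma=\bigcup_{j=1}^m\big[j-\tfrac18,j+\tfrac18\big]\times\set{x\in\R:\ \abs x\leq1\textnormal{ or }2\leq\abs x\leq3}^2\subset\R^3.
\]
A point $(p,x_1,x_2)$ within distance $\frac18$ of $\Sigma$ determines a triple $(j,z_1,z_2)$. Here $j$ is the integer nearest to $p$, and $z_i=1$ exactly when $\abs{x_i}<\frac32$. Choose a function $I:\R^3\to[0,4m]$ that equals the number of the corresponding instruction at all such points. Choose $J:\R\to[0,m]$ and $a_1,a_2:\R\to[-1,1]$ that equal, on $[\iota-\frac18,\iota+\frac18]$, the next state and the increments of instruction $\iota$. The values are prescribed on disjoint compact semialgebraic sets. So these functions can be taken Lipschitz and semialgebraic, by interpolating with distance functions.

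Write $\xi=(c,p,\ell,x_1,x_2)\in\R^6$, with $c\in\R^2$ and $x=(x_1,x_2)$. Put
\[
\mathcal B=\set{1\leq\norm c\leq2}\times[0,4m]^2\times[-3,3]^2,\qquad\Lambda=8(4m+1),
\]
so that $(4m+1)e^{-\Lambda}<\frac18$. For $c\neq0$, put
\[
\alpha=(c_2/\norm c)^+,\qquad\beta=(-c_2/\norm c)^+,\qquad h=d_{\mathcal B}(\xi)+\alpha\,d_\Sigma(p,x).
\]
Let $f_0$ be the vector field of the system
\begin{equation}\label{Sim}
c'=(-c_2,c_1)+hc,\quad p'=\Lambda\beta\big(J(\ell)-p\big),\quad\ell'=\Lambda\alpha\big(I(p,x)-\ell\big),\quad x_i'=-\tfrac12\beta a_i(\ell)x_i.
\end{equation}
Finally, put $\chi=\min\set{1,(2-4d_{\mathcal B})^+}$ and
\[
f(\xi)=\chi(\xi)f_0(\xi)+2\big(1-\chi(\xi)\big)\xi,\qquad\Pi(\xi)=\norm c\,\abs{x_1x_2}.
\]
On the support of $\chi$ we have $\norm c\geq\frac12$. So $G(\xi):=f(\xi)-2\xi$ is semialgebraic, is $L$-Lipschitz, and vanishes at $0$ and for $\norm\xi\geq R$. The field $f$ and suitable integers $L,R\geq1$ can be computed from the machine.

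A forward orbit of $f$ either stays in $R\bar B$, or is eventually of the form $e^{2s}\xi_\infty$ with $\xi_\infty\neq0$. The set $\set{\Pi>0}$ is open, dense and invariant. On it,
\begin{equation}\label{Growth}
(\log\norm c)'=\chi h+2(1-\chi)\geq\min\set{d_{\mathcal B},2},\qquad(\log\Pi)'\geq-1.
\end{equation}

\begin{lem}\label{LemSim}
If the machine is mortal, every forward orbit of $f$ in $\set{\Pi>0}$ is unbounded. Otherwise, a nonempty open subset of $\set{\Pi>0}$ consists of points with bounded forward orbits.
\end{lem}

\begin{proof}
Consider a bounded forward orbit in $\set{\Pi>0}$. By \eqref{Growth}, the Lipschitz function $s\mapsto\min\set{d_{\mathcal B}(\xi(s)),2}$ is integrable, so it tends to $0$. Eventually $d_{\mathcal B}\leq\frac14$. From then on the orbit solves \eqref{Sim}, and the argument of $c$ increases at unit speed.

During an upper half-turn of $c$, the variables $p$ and $x$ are constant and $\int\alpha\,ds=2$. So $\log\norm c$ increases by at least $2d_\Sigma(p,x)$. Hence $d_\Sigma(p,x)\leq\frac18$ during all late upper half-turns. At the end of each of them, $\ell$ is within $\frac18$ of the instruction number $I(p,x)$. During the next lower half-turn, $\ell$ is constant and $\int\beta\,ds=2$. So $p$ ends within $\frac18$ of the next state, and $x_i$ is multiplied by exactly $e^{-a_i}$.

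During a late upper half-turn, let $j$ be the integer nearest to $p$, and put
\[
n_i=\min\set{n\geq0:\ e^n\abs{x_i}\geq\tfrac32}.
\]
Then $n_i\geq1$ exactly when $\abs{x_i}<\frac32$. Since $0<\abs{x_i}\leq\frac{25}8<\frac{3e}2$, multiplying $x_i$ by $e^{-a_i}$ adds $a_i$ to $n_i$. So each turn performs one step of the machine on $(j,n_1,n_2)$. The state is never $0$, because $d_\Sigma(p,x)\leq\frac18$. Thus the machine is not mortal.

Conversely, suppose that the machine never halts from $(j,n_1,n_2)$. Consider the open set of initial data
\[
c_1,c_2>0,\quad1<\norm c<2,\quad\abs{p-j}<\tfrac18,\quad0<\ell<4m,\quad2<e^{n_i}x_i<e.
\]
Solve \eqref{Sim} with $h$ replaced by $0$. Over the first, incomplete half-turn, $\int\alpha\,ds\geq1$. By induction on the turns, this solution follows the computation, stays in $\mathcal B$, and has $(p,x)\in\Sigma$ during every upper half-turn. So $h=0$ and $\chi=1$ along it, and it is a bounded orbit of $f$.
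\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmUndec}]
\underline{Step 1} (The set).
Put $M=L+4$ and $\kappa=1/(8M^2R)$. For $\theta>0$, write $\xi=q/(\kappa\theta^2)$. Define
\[
g(\theta,q)=\begin{cases}\kappa\theta\,G(\xi),&\theta>0,\\0,&\theta\leq0,\end{cases}\qquad\varrho(\theta,q)=\kappa\min\set{1,\abs\theta+\norm q}^M,
\]
and
\[
O=\set{(\theta,q,v):\ \norm{v-g(\theta,q)}<\varrho(\theta,q)}.
\]
The map $g$ is continuous, and it is locally Lipschitz away from $(0,0)$. Put $w=v-g(\theta,q)$. In the topological coordinates $(\theta,q,w)$, the set $O$ is a bundle of open balls over $\R^7\setminus\set0$, whose radius tends to $0$ at the origin. Hence $\bar O=\set{\norm w\leq\varrho}$, and $O$ is regular open and locally connected along its border.

Consider a curve with $\dot\theta=-1$ and $\dot q=v$. While $\theta>0$, use the time $s=\log(\theta(0)/\theta)$. Then
\begin{equation}\label{Scaled}
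\frac{d\xi}{ds}=f(\xi)+\frac{w}{\kappa\theta}.
\end{equation}
We need two estimates on derivatives in $t$ along such a curve:
\begin{equation}\label{Small}
\abs{\dot\varrho}\leq\tfrac18\ \textnormal{ while }\norm w\leq\kappa,\qquad\qquad\norm{\dot g}\leq\tfrac18\ \textnormal{ while the curve is in }\bar O.
\end{equation}
The function $\varrho$ varies only where $\abs\theta+\norm q\leq1$. There $\norm v\leq\kappa LR+\kappa\leq1$, so $\abs{\dot\varrho}\leq2\kappa M\leq\frac18$. The map $g$ varies only where $\theta>0$ and $\norm\xi\leq R$. There $\norm w/(\kappa\theta)\leq\min\set{1,\theta+\theta^2}/\theta\leq2$, and so
\[
\norm{\dot g}=\kappa\Big\lVert\frac{d}{ds}G(\xi)-G(\xi)\Big\rVert\leq\kappa L\big((L+2)R+2+R\big)\leq\kappa M^2R=\tfrac18.
\]

Call a trajectory \textit{central} if $w\equiv0$. By \eqref{Small}, it is admissible for \eqref{DI}, with $\norm u\leq\frac18$. By \eqref{Scaled}, it follows an orbit of $f$ while $\theta>0$, and $q$ is constant afterwards. If this orbit is unbounded, $q$ becomes a nonzero constant before $\theta$ vanishes, and the trajectory stays in $O$. If the orbit is bounded, the trajectory passes through the origin, and it stays in $\bar O$.

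\medskip\noindent\underline{Step 2} ($\bar O$ is viable).
Start from a point of $\bar O$ with $w\neq0$. Move $w$ radially to $0$ at speed $\frac12$, and solve $\dot q=g+w$. By \eqref{Small}, $\varrho-\norm w$ increases at rate at least $\frac38$. So the curve is in $O$ for $t>0$, and $\norm u\leq\frac18+\frac12$. Once $w=0$, follow the central trajectory. Thus $\bar O$ is viable. We have also shown that every point of $O$ can be led, within $O$, to a point of $O$ with $w=0$.

\medskip\noindent\underline{Step 3} (If the machine is mortal, $O$ is viable).
By Step 2, we may start from a point of $O$ with $w=0$ and clock value $\theta_0$. If $\theta_0\leq0$, the central trajectory stays in $O$.

Let $\theta_0>0$, and let $q^0$ be the central trajectory. By Lemma \ref{LemSim}, there are central trajectories $q^1$, with the same clock, that stay in $O$ forever and start arbitrarily close to $q^0(0)$. They are arbitrarily $C^1$-close to $q^0$ on $[0,\theta_0/2]$. Fix a smooth function $\lambda$ with values in $[0,1]$, equal to $0$ near $t=0$ and to $1$ for $t\geq\theta_0/2$. The curve $q=q^0+\lambda(q^1-q^0)$ satisfies $\norm{\ddot q}\leq\frac18+o(1)$. On $[0,\theta_0/2]$ it has $w=o(1)$, while $\varrho$ is bounded below. So it is admissible and stays in $O$ when $q^1$ is close enough to $q^0$.

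\medskip\noindent\underline{Step 4} (If the machine is not mortal, $O$ is not viable).
Let $\varphi_s$ be the flow of $f$; it is $e^{(L+2)\abs s}$-Lipschitz. By Lemma \ref{LemSim}, there is a ball $B(\xi_0,\rho)$ whose forward orbits stay in $R\bar B$. Choose $\theta_0\in(0,\frac12]$ with $2^M\theta_0^{M-1}<\rho$. Start from the point of $O$ with $\theta=\theta_0$, $\xi=\xi_0$ and $w=0$, and consider any trajectory that stays in $O$ while $\theta>0$.

As long as $\norm\xi\leq2R$, we have $\norm q\leq\theta$. Therefore
\[
\frac{\norm w}{\kappa\theta}\leq2^M\theta^{M-1}=2^M\theta_0^{M-1}e^{-(L+3)s}.
\]
By \eqref{Scaled}, the locally Lipschitz curve $\zeta(s)=\varphi_{-s}(\xi(s))$ satisfies
\[
\norm{\zeta'(s)}\leq e^{(L+2)s}\,\frac{\norm w}{\kappa\theta}\leq2^M\theta_0^{M-1}e^{-s}.
\]
Hence $\zeta(s)\in B(\xi_0,\rho)$ and $\norm{\xi(s)}\leq R$. By continuity, this holds for all $s\geq0$. So $q=0$ when $\theta=0$, and the trajectory is then outside $O$.

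By Proposition \ref{PropMortal}, Steps 1--4 prove the hardness assertions of i.

\medskip\noindent\underline{Step 5} (Membership in $\Pi^0_2$).
An open set $O$ is viable for \eqref{DI} if and only if each of its points can be kept in $O$ on $[0,1]$. Since $O$ is open, step controls with rational values and rational switching times suffice. Each such control works for an open set of initial points. By compactness, viability is equivalent to the following statement. For every closed rational box contained in $O$, there is a finite list of such controls with the property that each point of the box is kept in $O$ on $[0,1]$ by one of them. The trajectories are piecewise polynomial. So for a given box and list this is decidable, by quantifier elimination.

\medskip\noindent\underline{Step 6} (Proof of ii).
Let $b=0$ outside $H$, and in $H$ put
\[
b(\theta,q)=\sqrt\theta\,(1-\theta)^+\,\big(R+1-\norm\xi\big)^+\min\set{1,\Pi(\xi)/\theta}\cdot\big(-1,\ g(\theta,q)\big).
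\]
This field has all the stated properties. In $H$, its solutions are time changes of central trajectories. Points with $\Pi=0$ or $\norm\xi\geq R+1$ are equilibria. If the machine is mortal, every central trajectory from $H$ meets such an equilibrium at a positive value of $\theta$. By uniqueness in $H$, the solution cannot pass it, so $H$ is invariant.

Otherwise, start with $\theta\in(0,1)$ on a bounded orbit of $f$ with $\Pi>0$. By \eqref{Growth}, $\Pi(\xi)/\theta$ is nondecreasing along the solution. Hence $\dot\theta\leq-c_0\sqrt\theta$ for some $c_0>0$, and the solution reaches $\partial H$ in finite time.
\end{proof}

\subsection{Proofs for Section \ref{SecRandom}}
We first replace convexified velocities by ordinary controls, chosen measurably.

\begin{lem}\label{LemStep}
Let $F=\co b(\cdot,U)$, let the open set $O$ be viable with tolerance $\eps$, and let $\eps'>\eps$. There are a countable Borel partition $(O_n)$ of $O$, step controls $u_n:[0,1]\to U$ and polygonal curves $\zeta_n:[0,1]\to\R^N$ with $\zeta_n(0)=0$, such that for all $x\in O_n$,
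\[
x+\zeta_n(t)\in O\ \textnormal{ for all }t,\qquad\big\lVert\dot\zeta_n(t)-b\big(x+\zeta_n(t),u_n(t)\big)\big\rVert\leq\eps'\ \textnormal{ for almost all }t.
\]
\end{lem}

\begin{proof}
Take an $\eps$-trajectory $x(\cdot)$ in $O$ and a fine partition of $[0,1]$. The mean velocity on $[t_j,t_{j+1}]$ is a finite convex combination $\sum_i\lambda_i\big(b(x(t_j),u^i)+h\big)$ with $\norm h\leq(\eps+\eps')/2$. Use these velocities in turn, for the fractions $\lambda_i$ of the interval. The resulting polygonal curve is uniformly close to $x(\cdot)$. For a fine enough partition, it lies in $O$ and satisfies the required inequality with a constant smaller than $\eps'$. Its small translates therefore have both properties. Countably many of the resulting open sets of initial points cover $O$, and we make them disjoint.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmDiff}]
Put $K=\bar O$.

i. Let $B(x+r\nu,r)$ miss $K$, and put $\phi(y)=\norm{y-x-r\nu}^2-r^2$. The function $\Psi=1-e^{-a\phi}$ is nonnegative on $K$ and vanishes at $x$. Fix a drift tolerance. Since $\sigma^*(x)D\phi(x)\neq0$, for large $a$ the It\^o drift of $\Psi(X)$ is at most $-1$ in a small ball around $x$, whatever the controls. Suppose that solutions from points $x_n\to x$ stay in $O$, and let $\tau_n$ be their exit times from this ball. Then $\mathbb E[\tau_n\wedge1]\leq\Psi(x_n)\to0$. This is impossible, because the coefficients are bounded.

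ii. We remove the noise by a change of variables, as in \cite{Doss} and \cite{Sussmann}. Let $\psi_t$ be the stochastic flow of diffeomorphisms of $d\psi_t=\sum_j\sigma_j(\psi_t)\circ dW^j_t$. We refer to \cite{Kunita} for its properties, its Wong--Zakai approximation and the generalized It\^o formula.

By Bony's theorem \cite{Bony}, a Lipschitz field orthogonal to all proximal normals of a closed set leaves that set invariant. So the flows of all constant linear combinations of the $\sigma_j$ map $K$ onto $K$. The same holds for the Wong--Zakai approximations of $\psi_t$. Along a subsequence, these converge almost surely, uniformly on $[0,T]\times K$ for each $T$. Since $K$ is compact, $\psi_t(K)=K$. Since $O=\mathring K$, almost surely $\psi_t(O)=O$ for all $t$.

Let $X$ solve \eqref{SDE} with $h'=0$. Then $Z_t=\psi_t^{-1}(X_t)$ is absolutely continuous, and
\begin{equation}\label{Random}
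\dot Z_t=D\psi_t(Z_t)^{-1}\big(\tilde b(\psi_t(Z_t),u_t)+h_t\big).
\end{equation}
Suppose that $O$ is almost surely viable with drift tolerance $\eps$. Let $C$ be a branch at $x$, and take viable solutions from points $x_n\in C$ that tend to $x$. Fix one sample point at which all the corresponding curves $Z^n$ lie in $O$ and satisfy \eqref{Random}, and at which $\psi_t\to\mathrm{id}$ in $C^1(K)$ as $t\to0$. For any $\eps'>\eps$, all the $Z^n$ are $\eps'$-trajectories of $\tilde F$ on a common interval. Lemma \ref{LemNec} gives $\mu(O,\tilde F)\leq\eps$.

Conversely, let $\mu(O,\tilde F)<\eps'<\eps$. Apply Theorem \ref{ThmMain} and Lemma \ref{LemStep} to $\tilde b$, with the bound $\eps'$. Let $\vartheta$ be the first time at which $\norm{\psi_t-\mathrm{id}}_{C^1(K)}=\eta$, capped at $1$. For $x\in O_n$ and $t\leq\vartheta$, put
\[
X_t=\psi_t\big(x+\zeta_n(t)\big)\in O.
\]
The Stratonovich drift of $X$ is $D\psi_t\,\dot\zeta_n(t)$. It is within $\eps$ of $\tilde b(X_t,u_n(t))$ if $\eta$ is small, independently of $n$ and $x$. At time $\vartheta$, start again from $X_\vartheta$ with the shifted Brownian motion, and repeat. The successive durations are positive, independent and identically distributed, so their sum is almost surely infinite. This gives the required solution.
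\end{proof}

\begin{proof}[Proof of Proposition \ref{PropNear}]
Let $S=\set{(y,\varphi(y)):y\in Y}\subset\partial O$ be a cell. By definable choice, there is a definable map $g$ with $\norm g\leq1$ and $(y,\varphi(y))+rg(y,r)\in O$. By Lemma \ref{LemCollar}, the maps $(y,z)\mapsto rg(y,r)$ tend to $0$ in $C^2$ near a generic point of $S$, as $r\to0$. We treat the non-generic points by induction on the dimension. This gives a countable Borel partition $(S_i)_{i\geq1}$ of $\partial O$, open sets $V_i\supset S_i$, and maps $\zeta_{i,r}\to0$ in $C^2(V_i)$ such that $y+\zeta_{i,r}(y)\in O$ for $y\in S_i$.

Let $x\in O$ and $\eta>0$. Take a solution $X$ from $x$, with tolerance $\eps$, whose occupation measure
\[
\mathfrak m(\cdot)=\mathbb E\int_0^\infty e^{-t}\mathbf 1_{\set{X_t\in\,\cdot\,}}dt
\]
satisfies $\mathfrak m(\bar O)>1-\eta$. By inner regularity, there are compact sets $K_0\subset O$ and $K_i\subset S_i$, $1\leq i\leq n$, of total measure greater than $1-\eta$, with $x\in K_0$. Take smooth functions $\chi_1,\dots,\chi_n$ with disjoint compact supports in $V_i\setminus K_0$, such that $\chi_i=1$ on $K_i$.

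The map $\Phi_r=\mathrm{id}+\sum_i\chi_i\zeta_{i,r}$ fixes $x$ and sends $K_0,\dots,K_n$ into $O$. Also, $\Phi_r-\mathrm{id}\to0$ in $C^2(\R^N)$. By It\^o's formula and the uniform continuity of the bounded coefficients, $\Phi_r(X)$ solves \eqref{SDE} with the same control and with tolerance $\eps+o(1)$. Its discounted occupation of $\R^N\setminus O$ is less than $\eta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{CorSwitch}]
The intensity is bounded. So the path selected at time $0$ is followed up to any given time with positive probability. If $E\times O$ is almost surely viable with drift tolerance $\eps$, then $O$ is therefore viable with tolerance $\eps$ for each $F_\gamma$. Hence $\eps\geq\mu$.

If $\eps>\mu$, apply Theorem \ref{ThmMain} and Lemma \ref{LemStep} on successive unit intervals. In each mode, this gives controls and paths in $O$ that depend in a Borel way on the initial point. Select them at time $0$ and after each jump. Almost surely, the jump times do not accumulate, so $X$ stays in $O$ forever.
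\end{proof}

\end{document}
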